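\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{\bf Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Guta}{Gu\c{t}\u{a}}

\begin{document}

\title{Asymptotic normality of quantum Markov chains by comparison with independent copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of \Guta's theorem that the joint system and output state of a mixing quantum Markov chain is locally asymptotically normal, with the explicit value of its quantum Fisher information. After a small change of basis on the system, the $n$-step overlap of two nearby chains is asymptotic to the $n$-th power of their one-step overlap. This follows from one telescoping sum and the definition of mixing. The Gaussian limit is then obtained as for independent copies, without spectral perturbation theory or a semigroup limit theorem. The same comparison gives the asymptotic normality of time averages of output measurements.
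\end{abstract}
\maketitle

\section{Introduction}

Local asymptotic normality (LAN) replaces a statistical model with many samples by a Gaussian one, in which estimation is well understood. For independent copies of a quantum state this theory was developed in \cite{GK06,KG09}. \Guta\ \cite{Guta} extended it to system identification for quantum Markov chains, whose output is correlated.

The standard picture is the atom maser. Atoms with space $\mathbb{C}^d$, each prepared in the pure state $\psi$, cross one at a time a cavity (the system) with space $\mathbb{C}^k$. Each crossing applies the unitary $U_\theta=e^{-i\theta H}$, where the hamiltonian $H$ on $\mathbb{C}^d\otimes\mathbb{C}^k$ is known and $\theta$ is not. We write $\psi^n_\theta$ for the state of the atoms and the system after $n$ crossings, when the system starts in the pure state $\varphi$.

The main theorem of \cite{Guta} (Theorem 4 there) says that for a mixing chain the family $\psi^n_{\theta_0+u/\sqrt n}$ converges to a family of coherent states, and gives its quantum Fisher information. A companion result (Theorem 3 there) says that the time average of a repeated measurement on the atoms is asymptotically Gaussian.

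Both are proved in \cite{Guta} by second order perturbation theory. A deformed transition operator is expanded in powers of $n^{-1/2}$, the spectral gap isolates its leading eigenvalue, and the eigenvalue equation is solved in three successive orders. In continuous time, Catana, Bouten and \Guta\ \cite{CBG} construct two correction terms and apply the Trotter--Kato theorem. Later work covers general parameters, strong convergence and periodic chains \cite{GK15,GK17,GKG}; we do not reprove those extensions.

For independent pure states the proof is much easier, because the overlap of $n$ copies is the $n$-th power of a number. We show that this remains asymptotically true for a chain, once the basis of the system is chosen well. Theorem \ref{th.compare} gives the comparison, and Theorems \ref{th.measure} and \ref{th.lan} deduce the two results of \cite{Guta} under their original hypotheses. No eigenvalue or approximate eigenvector is constructed, and no transition operator is expanded. In each proof the only equation to be solved is the Poisson equation already present in the statement.

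The ingredients have well known sources. Overlaps are written as powers of a contraction as in \cite{Guta}. Our choice of basis is the left gauge-fixing condition for matrix product states \cite{HMOV}. It also defines the identifiable directions in \cite{GK17,GKG}, where the Fisher information appears as a squared norm, as in \eqref{eq.LL} below. Its classical counterpart is the martingale method of Gordin and Lif\v{s}ic \cite{GL}, applied to quantum measurement records in \cite{AGS}. Theorem \ref{th.compare} is an averaging statement in the spirit of Kurtz \cite{Kurtz}. Our contribution is to observe that in this gauge the elementary inequality \eqref{eq.key} replaces the perturbation theory.

Section \ref{sec.lan} recalls the independent case and Section \ref{sec.mixing} proves the comparison. The main results follow in Section \ref{sec.main}, and the example in Section \ref{sec.example} shows why the change of basis is needed.

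\section{Local asymptotic normality for pure states}
\label{sec.lan}

A family of state vectors is determined, up to an isometry, by its inner products. As in \cite{Guta}, convergence of models means convergence of these inner products, up to a phase attached to each vector. The limit model consists of one-mode coherent states $|q\rangle$ with mean position $q$ and mean momentum zero. They satisfy $\langle q|q'\rangle=e^{-(q-q')^2/4}$, so
\begin{equation}\label{eq.coherent}
\langle\sqrt{F/2}\,u|\sqrt{F/2}\,v\rangle=e^{-F(u-v)^2/8}.
\end{equation}
For independent copies, LAN comes from a Taylor expansion of the one-copy overlap $z_n$ and the implication
\begin{equation}\label{eq.euler}
z_n=1+\lambda/n+o(1/n)\quad\Longrightarrow\quad z_n^n\to e^\lambda .
\end{equation}
We will reduce the Markov case to \eqref{eq.euler}.

\section{Mixing quantum Markov chains}
\label{sec.mixing}

On a tensor product we abbreviate $\one\otimes X$ to $X$ for system operators, and $A\otimes\one$ to $A$ for atom operators. Operators carry the operator norm, and linear maps on them the induced norm.

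An isometry $W:\mathbb{C}^k\to\mathbb{C}^d\otimes\mathbb{C}^k$ generates a chain whose first $n$ steps are given by the isometry
$$
W(n):=(\one^{\otimes(n-1)}\otimes W)\,W(n-1),\qquad W(0):=\one .
$$
For two isometries $W,W'$, removing the atoms one at a time, starting with the last, gives
\begin{equation}\label{eq.transfer}
W(n)^\dagger W'(n)=S^n(\one),\qquad S(X):=W^\dagger XW'.
\end{equation}
The map $S$ is a contraction on $M(\mathbb{C}^k)$.

If $g$ is a unitary on the system, we call $\tilde W=g^\dagger Wg$ the \emph{rotation} of $W$ by $g$. The factors between consecutive steps cancel, so $\tilde W(n)=g^\dagger W(n)g$ and
\begin{equation}\label{eq.rotation}
\|\tilde W(n)-W(n)\|\le 2\|g-\one\|\quad\text{for every }n.
\end{equation}
Rotations with $g\to\one$ therefore do not affect limits of overlaps.

Now fix $\theta_0$ and define $V\varphi:=U_{\theta_0}(\psi\otimes\varphi)$. The chain at $\theta_0+s$ is generated by $V_s:=e^{-isH}V$, that is, $\psi^n_{\theta_0+s}=V_s(n)\varphi$. The transition operator at $\theta_0$, in the Heisenberg picture, is $T(X):=V^\dagger XV$. We assume throughout that it is \emph{mixing}: every initial state of the system converges to the same stationary state $\rho$, which need not be faithful. Equivalently,
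\begin{equation}\label{eq.mixing}
\|T^m-P\|\to0,\qquad P(X):=\Tr(\rho X)\one .
\end{equation}
For an operator $Y$ on atom and system put $\langle Y\rangle:=\Tr(\rho V^\dagger YV)$. By stationarity, $\langle X\rangle=\Tr(\rho X)$ for system operators.

The subspace $\ker P$ is invariant under $T$, and by \eqref{eq.mixing} it contains no nonzero fixed point. Hence $\Id-T$ is invertible on it. For selfadjoint $Y$ with $\langle Y\rangle=0$ we can thus form the selfadjoint system operator $X=(\Id-T)^{-1}(V^\dagger YV)$. Its defining (Poisson) equation reads
\begin{equation}\label{eq.poisson}
V^\dagger(Y+X)V=X .
\end{equation}

The next theorem compares a chain with independent copies. Indeed, $z_n$ below is the Hilbert--Schmidt inner product of the unit vectors $W_n\rho^{1/2}$ and $W'_n\rho^{1/2}$.

\begin{thm}\label{th.compare}
Let $W_n,W'_n$ be isometries converging to $V$ such that $W_n^\dagger W'_n=\one+O(1/n)$, and let $z_n:=\Tr(\rho W_n^\dagger W'_n)$. Then
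$$
\|W_n(n)^\dagger W'_n(n)-z_n^n\one\|\to0 .
$$
\end{thm}

\begin{proof}
We drop the subscript $n$. Take $S$ as in \eqref{eq.transfer} and put $E:=S(\one)-z\one$. Then $|z|\le1$, $P(E)=0$ and $\|E\|\le C/n$ for a constant $C$. In the telescoping sum
$$
S^n(\one)-z^n\one=\sum_{j=0}^{n-1}z^{n-1-j}S^j(E),
$$
the norms $\|S^j(E)\|$ are nonincreasing in $j$, because $S$ is a contraction. Fix $m$. Bound the terms with $j<m$ by $\|E\|$, and the others by $\|S^m(E)\|=\|(S^m-P)(E)\|$. This gives
\begin{equation}\label{eq.key}
\|S^n(\one)-z^n\one\|\le\big(m+n\|S^m-P\|\big)\|E\| .
\end{equation}
As $n\to\infty$ we have $S\to T$, so the right side has upper limit at most $C\|T^m-P\|$. Now let $m\to\infty$.
\end{proof}

\section{Main results}
\label{sec.main}

In both applications the one-step overlap differs from $\one$ by a term of order $n^{-1/2}$. A rotation generated by the solution of \eqref{eq.poisson} removes this term, and Theorem \ref{th.compare} then applies. The two subsections are independent of each other.

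\subsection{Simple measurements}

Let the selfadjoint operator $A\in M(\mathbb{C}^d)$ be measured on each outgoing atom, and let $\bar{\bf A}_n$ be the average of the first $n$ outcomes. The following is Theorem 3 of \cite{Guta}. The initial state $\rho_{\rm in}$ of the system is arbitrary and may depend on $n$ and $\theta$.

\begin{thm}\label{th.measure}
Suppose that $\langle A\rangle=0$, and define
\begin{align*}
B&:=(\Id-T)^{-1}(V^\dagger AV),\\
\mu&:=i\langle[H,A\otimes\one+\one\otimes B]\rangle,\\
\sigma^2&:=\langle A^2\rangle+2\langle A\otimes B\rangle .
\end{align*}
Then for all real $u,t$,
$$
\mathbb{E}_{\theta_0+u/\sqrt n}\big[e^{it\sqrt n\bar{\bf A}_n}\big]\to e^{i\mu ut-\sigma^2t^2/2},
$$
so that $\sqrt n\bar{\bf A}_n$ converges in law to $N(\mu u,\sigma^2)$.
\end{thm}

\begin{proof}
Put $\epsilon=n^{-1/2}$ and $W=V_{u\epsilon}$. The isometry $e^{it\epsilon A}W$ generates the chain $(e^{it\epsilon A})^{\otimes n}W(n)$. Its rotation by $e^{-it\epsilon B}$ is
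$$
W':=e^{it\epsilon G}We^{-it\epsilon B},\qquad G:=A\otimes\one+\one\otimes B .
$$
By \eqref{eq.rotation}, the characteristic function equals $\Tr(\rho_{\rm in}W(n)^\dagger W'(n))+O(\epsilon)$.

By \eqref{eq.poisson} we have $V^\dagger GV=B$, so
$$
W^\dagger GW=B+iu\epsilon V^\dagger[H,G]V+O(\epsilon^2).
$$
Expanding the two exponentials in $W'$ now gives
\begin{align*}
W^\dagger W'=\one&-\epsilon^2ut\,V^\dagger[H,G]V\\
&-\tfrac12\epsilon^2t^2\,(V^\dagger G^2V-B^2)+O(\epsilon^3).
\end{align*}
Since $\langle G^2\rangle-\langle B^2\rangle=\sigma^2$, the mean of this operator in the state $\rho$ is
$$
z_n=1+(i\mu ut-\sigma^2t^2/2)/n+O(n^{-3/2}).
$$
Theorem \ref{th.compare} and \eqref{eq.euler} complete the proof.
\end{proof}

\subsection{Quantum Fisher information and LAN}

We turn to the state itself. The following is Theorem 4 of \cite{Guta}.

\begin{thm}\label{th.lan}
Suppose that $\langle H\rangle=0$. Let $K:=\langle\psi|H|\psi\rangle\in M(\mathbb{C}^k)$, $R:=(\Id-T)^{-1}(K)$ and
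\begin{equation}\label{eq.F}
F:=4\big[\langle H^2\rangle+\langle HR+RH\rangle\big].
\end{equation}
There is a real constant $a$ such that, for every initial state $\varphi$ and all real $u,v$,
\begin{equation}\label{eq.lan}
\langle\psi^n_{\theta_0+u/\sqrt n}|\psi^n_{\theta_0+v/\sqrt n}\rangle
\to e^{ia(u^2-v^2)}e^{-F(u-v)^2/8}.
\end{equation}
Thus, by \eqref{eq.coherent}, the local model converges to the coherent states $|\sqrt{F/2}\,u\rangle$.
\end{thm}

\begin{proof}
Since $H$ commutes with $U_{\theta_0}$, we have $K=V^\dagger HV$. So $R$ is well defined, and \eqref{eq.poisson} gives $V^\dagger(H+R)V=R$. Rotate $V_s$ by $e^{isR}$ and expand in $s$:
$$
W_s:=e^{-isR}V_se^{isR}=V+sL+s^2N+O(|s|^3),
$$
where $L=-i[(H+R)V-VR]$. We will not need to know $N$. The equation for $R$ gives
$$
V^\dagger L=0,\qquad L^\dagger L=V^\dagger(H+R)^2V-R^2,
$$
and therefore
\begin{equation}\label{eq.LL}
\Tr(\rho L^\dagger L)=\langle(H+R)^2\rangle-\langle R^2\rangle=F/4 .
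\end{equation}
Because $V^\dagger L=0$, the one-step overlap has no linear term. Up to $O(|s|^3+|t|^3)$,
\begin{equation}\label{eq.onestep}
W_s^\dagger W_t=\one+st\,L^\dagger L+s^2N^\dagger V+t^2V^\dagger N .
\end{equation}
For $s=t$ the left side is $\one$, which forces $N^\dagger V+V^\dagger N=-L^\dagger L$. Hence $\Tr(\rho N^\dagger V)=-F/8+ia$ for some real $a$.

Now take $s=u/\sqrt n$ and $t=v/\sqrt n$. By \eqref{eq.onestep}, Theorem \ref{th.compare} applies to $W_s,W_t$, with
$$
z_n=1+\frac1n\Big[ia(u^2-v^2)-\frac F8(u-v)^2\Big]+O(n^{-3/2}).
$$
By \eqref{eq.euler}, $W_s(n)^\dagger W_t(n)$ converges to the right side of \eqref{eq.lan} times $\one$. By \eqref{eq.rotation}, so does $V_s(n)^\dagger V_t(n)$. Taking the expectation in $\varphi$ gives \eqref{eq.lan}.
\end{proof}

The constant $F$ is the quantum Fisher information of the limit model. It is also the limit of $F^{(n)}/n$, where $F^{(n)}$ is the quantum Fisher information of $\psi^n_\theta$ at $\theta_0$. This fact was not used above, and we verify it in the appendix.

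\section{Example}
\label{sec.example}

Consider the $XY$ interaction studied in \cite{Guta},
$$
H=\tfrac12(\sigma_y\otimes\sigma_x-\sigma_x\otimes\sigma_y),
$$
with input $\psi=(|0\rangle+|1\rangle)/\sqrt2$. Put $c=\cos\theta_0$ and $w=\sin\theta_0$. With the atom written first,
\begin{align*}
\sqrt2\,V|0\rangle&=|00\rangle-w|01\rangle+c|10\rangle,\\
\sqrt2\,V|1\rangle&=c|01\rangle+w|10\rangle+|11\rangle .
\end{align*}
It follows that $T(\sigma_y)=c\sigma_y$, $T(\sigma_x)=c\sigma_x-w\sigma_z$ and $T(\sigma_z)=c(w\sigma_x+c\sigma_z)$. For $|c|<1$ the chain is mixing, with $\rho=\one/2$. Here $K=-\sigma_y/2$, so
$$
R=-\frac{\sigma_y}{2(1-c)},\qquad HR+RH=\frac{\sigma_x\otimes\one}{2(1-c)}.
$$
Since $\langle H^2\rangle=1/2$ and $\langle\sigma_x\otimes\one\rangle=c$, formula \eqref{eq.F} gives $F=2/(1-c)$.\footnote{The closed formula in the example of \cite{Guta} gives half this value for this input. The general formula there agrees with \eqref{eq.F}.}

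Without the rotation, independent copies of $V_s\rho^{1/2}$ would give the Fisher information $4\langle H^2\rangle=2$, which is wrong unless $c=0$. So the hypothesis $O(1/n)$ in Theorem \ref{th.compare} cannot be weakened to $O(n^{-1/2})$. The rotation moves the whole contribution of the correlations into the one-step overlap.

\section{Conclusions and outlook}

Near a mixing point, the inner products of the chain are asymptotically those of independent copies of the pure state $W_s\rho^{1/2}$. Mixing is used only to solve the Poisson equation and to let $m\to\infty$ in \eqref{eq.key}, and no rate of mixing is needed.

The comparison concerns inner products and does not supply a physical procedure. It would be interesting to find a sequential operation on the output that produces these independent copies approximately, since measurements designed for independent systems could then be applied to the chain.

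\appendix
\section*{Appendix: The Fisher information per atom}

We keep the notation of Theorem \ref{th.lan}. Let $\xi$ and $\eta$ be the derivatives at $s=0$ of $V_s(n)\varphi$ and $W_s(n)\varphi$. For a pure state model, $F^{(n)}=4\|\xi^\perp\|^2$, where $\xi^\perp$ is the component of $\xi$ orthogonal to $V(n)\varphi$. By \eqref{eq.rotation}, $\|\xi-\eta\|\le2\|R\|$.

By the product rule $\eta=\sum_{j=1}^n\eta_j$, where $\eta_j$ is obtained from $V(n)\varphi$ by replacing $V$ with $L$ at step $j$. These vectors are orthogonal to each other and to $V(n)\varphi$. Indeed, in each inner product the steps after the last occurrence of $L$ cancel, leaving a factor $V^\dagger L=0$ or its adjoint. Hence $\|\xi^\perp-\eta\|\le2\|R\|$. Moreover, by \eqref{eq.mixing} and \eqref{eq.LL},
$$
\frac{\|\eta\|^2}{n}=\frac1n\sum_{j=1}^n\langle\varphi|T^{j-1}(L^\dagger L)|\varphi\rangle\to\frac F4 .
$$
Therefore $F^{(n)}/n\to F$. \qed

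\end{document}
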